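# Counting Small Margins in AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The margin bound of Rätsch, Onoda and Müller limits the fraction of training patterns to which an AdaBoost-type algorithm gives a margin of at most $\theta$. It is usually derived by passing to the exponential loss and evaluating that loss round by round.

We prove the bound in full by a counting argument of one paragraph. The bound is a geometric mean of two numbers, and its value at the margin of a pattern is exactly the factor by which the weight of that pattern has been divided. The theorem follows because the weights sum to one. The same identity gives finite-time forms of the two hard margin results that accompany the theorem.

**Keywords:** AdaBoost, arcing, margin distribution, hard margin, pattern weights

## 1. Introduction

Boosting tends to produce large margins on the training set, and much of its theory rests on quantifying this. Freund and Schapire (1997) bounded the training error of AdaBoost, and Schapire et al. (1998, Theorem 5) extended the bound to the whole margin distribution. Rätsch, Onoda and Müller (2001, Theorem 3) generalized it to *AdaBoost-type algorithms* (ATAs). These have a parameter $\phi\in(0,1)$, and $\phi=\frac12$ gives AdaBoost. Their theorem is our subject.

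The shortest earlier proof that we know uses the method of Schapire and Singer (1999), which writes the exponential loss as a product of normalization constants. It is applied to margins in Rätsch and Warmuth (2005) and in Schapire and Freund (2012, pp. 111–113), and recent work still relies on it (Høgsgaard, 2026). We show that the passage through the loss, and the algebra it requires, can be left out.

Two classical ideas are used. First, the update resets the weighted error of the latest hypothesis to a fixed value (Schapire et al., 1998; Kivinen & Warmuth, 1999; Rätsch & Warmuth, 2005). For $\phi=\frac12$ this gives a well-known form of the update without a normalization constant (Bauer & Kohavi, 1999; Rudin, Daubechies, & Schapire, 2004), and Nock and Nielsen (2007) derive a margin bound from a related update. Second, badly classified patterns become heavy, so there are few of them (Freund & Schapire, 1997). Our contribution is to combine these ideas with a form of the bound that can be read directly off the weights.

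Section 2 proves the theorem and compares the proof with the usual one. Section 3 gives consequences for the smallest margin, which are not needed for the theorem. No outside result is used in any proof.

## 2. Analysis of the reweighting process

### 2.1. Algorithm

Let $\mathbf z_i=(\mathbf x_i,y_i)$, $i=1,\dots,l$, be training patterns with labels $y_i=\pm1$. Figure 1 describes the ATA. We consider $T\ge1$ completed rounds, so that $0<\epsilon_t<\phi<1$ and $b_t>0$ for all $t$.¹ Nothing else is assumed about the hypotheses.

> **Algorithm ATA**
>
> **Initialize:** $w_1(\mathbf z_i)=1/l$.
>
> **For** $t=1,\dots,T$:
>
> 1. Receive a hypothesis $h_t$ with values $\pm1$. Let $\epsilon_t$ be the total $\mathbf w_t$-weight of the patterns it misclassifies.
> 2. Put $\displaystyle b_t=\ln\frac{\phi\,(1-\epsilon_t)}{\epsilon_t\,(1-\phi)}$.
> 3. Multiply the weights of the correctly classified patterns by $e^{-b_t}$, and rescale all weights to sum to one. The result is $\mathbf w_{t+1}$.
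>
> **Output:** $f=\sum_t c_th_t$, where $c_t=b_t/|\mathbf b|$ and $|\mathbf b|=\sum_t b_t$.

*Figure 1.* The algorithm studied by Rätsch et al. (2001).

The *margin* of $\mathbf z_i$ is $\rho_i=y_if(\mathbf x_i)$. Equivalently, the hypotheses that are right on $\mathbf z_i$ hold the share $(1+\rho_i)/2$ of the total vote $|\mathbf b|$.

### 2.2. How many patterns have a small margin?

The bound depends on the run only through the two numbers

$$A=\prod_{t=1}^T\frac{\epsilon_t}{\phi}\qquad\text{and}\qquad B=\prod_{t=1}^T\frac{1-\epsilon_t}{1-\phi}.$$

By step 2, $B/A=e^{|\mathbf b|}>1$. Hence their weighted geometric mean

$$Q(\theta)=A^{\frac{1-\theta}2}B^{\frac{1+\theta}2}$$

increases with $\theta$.

**Theorem 1** (Rätsch et al., 2001, Theorem 3). *Let an ATA produce $f$ with weighted errors $\epsilon_1,\dots,\epsilon_T<\phi<1$, and put $\kappa=\phi/(1-\phi)$. For every $\theta\in[-1,1]$,*

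$$\frac{\#\{i:\rho_i\le\theta\}}{l}\;\le\;Q(\theta)\;=\;\left(\kappa^{\frac{1+\theta}2}+\kappa^{-\frac{1-\theta}2}\right)^T\prod_{t=1}^T\sqrt{\epsilon_t^{1-\theta}(1-\epsilon_t)^{1+\theta}}.\tag{1}$$

**Proof:** Round $t$ multiplies the weight ratio *misclassified : correctly classified* by $e^{b_t}$, and so moves it from $\epsilon_t:(1-\epsilon_t)$ to $\phi:(1-\phi)$. Each group is rescaled uniformly, so the weight of a pattern is divided by $\epsilon_t/\phi$ if $h_t$ is wrong on it, and by $e^{b_t}$ times as much if $h_t$ is right. The hypotheses that are right on $\mathbf z_i$ hold the share $(1+\rho_i)/2$ of $|\mathbf b|=\ln(B/A)$. Over the whole run, the weight of $\mathbf z_i$ is therefore divided by $A\,(B/A)^{(1+\rho_i)/2}=Q(\rho_i)$:

$$w_{T+1}(\mathbf z_i)=\frac1{l\,Q(\rho_i)}.\tag{2}$$

Thus every pattern with $\rho_i\le\theta$ ends with weight at least $1/(l\,Q(\theta))$. Since the weights sum to one, there are at most $l\,Q(\theta)$ such patterns.

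The equality in (1) only restores the original notation: over the common denominator $\phi^{\frac{1-\theta}2}(1-\phi)^{\frac{1+\theta}2}$, the two powers of $\kappa$ have numerators $\phi$ and $1-\phi$, which add to one. □

*Note 2.* By Eq. (2), the left side of (1) equals $\sum_{i:\rho_i\le\theta}w_{T+1}(\mathbf z_i)\,Q(\rho_i)$. So the bound is attained if and only if every pattern has margin exactly $\theta$.

### 2.3. Comparison with the exponential loss argument

Applied to Theorem 1, the method of Schapire and Singer (1999) has four steps.

1. Write the update as $w_{t+1}(\mathbf z_i)=w_t(\mathbf z_i)e^{-b_ty_ih_t(\mathbf x_i)/2}/Z_t$, unravel it, and sum over the patterns to obtain
$$\frac1l\sum_i e^{-|\mathbf b|\rho_i/2}=\prod_tZ_t.$$
2. Majorize the indicator of $\rho_i\le\theta$ by $e^{|\mathbf b|(\theta-\rho_i)/2}$. This gives the intermediate bound $e^{\theta|\mathbf b|/2}\prod_tZ_t$.
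3. Split the sum defining $Z_t$ and insert $b_t$:
$$Z_t=(1-\epsilon_t)\sqrt{\frac{\epsilon_t}{\kappa(1-\epsilon_t)}}+\epsilon_t\sqrt{\frac{\kappa(1-\epsilon_t)}{\epsilon_t}}=\left(\kappa^{\frac12}+\kappa^{-\frac12}\right)\sqrt{\epsilon_t(1-\epsilon_t)}.$$
4. Insert $b_t$ again, now in $e^{\theta|\mathbf b|/2}$, and collect the powers of $\kappa$, $\epsilon_t$ and $1-\epsilon_t$.

Appendix B of Rätsch et al. (2001) takes the same route, with a recursion for the loss in place of step 1.

Our proof keeps the multiplication of the updates from step 1. Indeed, Eq. (2) is equivalent to the familiar unravelled update with its constants evaluated (see, e.g., Snedeker, 2022, Eq. (1), for $\phi=\frac12$). The loss and the intermediate bound disappear, because the divisor of a weight already is the function to be obtained. The computation in step 3 gives way to the observation that the new ratio is $\phi:(1-\phi)$, which is the definition of $b_t$. What remains of step 4 is the last sentence of the proof, and that is needed only to match the printed formula.

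The usual proof is already short, so the saving is a matter of lines, and the underlying mechanism is the same. The simplification is that the bound $Q(\theta)$ is reached without an auxiliary loss and without simplifying any sum or radical. Its shape is also explained: $A$ is the divisor for a pattern that is always misclassified, $B$ is the divisor for one that never is, and the margin interpolates between them.

## 3. Consequences for the hard margin

### 3.1. Where does the smallest margin lie?

Let $\varrho=\min_i\rho_i$. For $0<\epsilon<\phi$ put

$$u(\epsilon)=\ln\frac\phi\epsilon,\qquad v(\epsilon)=\ln\frac{1-\epsilon}{1-\phi},\qquad\Theta(\epsilon)=\frac{u(\epsilon)-v(\epsilon)}{u(\epsilon)+v(\epsilon)}.$$

Corollary 4 of Rätsch et al. (2001) gives $\Theta(\epsilon)$ as an asymptotic lower bound on $\varrho$, where $\epsilon=\max_t\epsilon_t$, under the side condition $\epsilon\le(1-\varrho)/2$. Eq. (2) yields a two-sided estimate for finite $T$ without that condition. For $\phi=\frac12$, estimates of this kind are due to Rätsch and Warmuth (2005) and Rudin, Schapire and Daubechies (2007).

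**Corollary 3.** *With $\bar\theta=\sum_tc_t\Theta(\epsilon_t)$,*

$$\bar\theta-\frac{2\ln l}{|\mathbf b|}\;\le\;\varrho\;\le\;\bar\theta.\tag{3}$$

*If $\epsilon_t\le\epsilon<\phi$ for all $t$, then*

$$\varrho\;\ge\;\Theta(\epsilon)-\frac{2\ln l}{T\,(u(\epsilon)+v(\epsilon))}.\tag{4}$$

**Proof:** Since $b_t=u(\epsilon_t)+v(\epsilon_t)$,

$$\ln Q(\theta)=\sum_t\left(\frac{1+\theta}2\,v(\epsilon_t)-\frac{1-\theta}2\,u(\epsilon_t)\right)=\frac{|\mathbf b|}2\,(\theta-\bar\theta).\tag{5}$$

By Eq. (2), the largest final weight is $1/(l\,Q(\varrho))$. It lies in $[1/l,1]$, so $-\ln l\le\ln Q(\varrho)\le0$, which is (3).

The ratio $u(\epsilon)/v(\epsilon)$ is the mean of $1/x$ over $[\epsilon,\phi]$ divided by the mean of $1/(1-x)$ over the same interval. As $\epsilon$ grows, the first mean falls and the second rises. Hence $u/v$ is decreasing, and so is $\Theta$, which gives $\bar\theta\ge\Theta(\epsilon)$. Also $u$ and $v$ are decreasing, so $|\mathbf b|\ge T(u(\epsilon)+v(\epsilon))$. Now (4) follows from (3). □

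### 3.2. The two classes

Suppose that both labels occur, and let $\varrho^+$ and $\varrho^-$ be the smallest margins in the two classes. The next statement adds a rate to Lemma 5 of Rätsch et al. (2001).²

**Lemma 4.** *Let $0<\gamma\le b_t\le\Gamma$ for all $t$. Suppose that, for some $\delta\in[\frac12,1)$, the hypothesis $h_t$ assigns all training patterns to a class whenever that class has $\mathbf w_t$-weight greater than $\delta$. Then*

$$|\varrho^+-\varrho^-|\le\frac{2(K+\ln l)}{\gamma T},\qquad\text{where}\quad K=\max\left\{\ln l,\ \Gamma+\ln\frac\delta{1-\delta}\right\}.$$

Appendix A derives this from Eq. (2).

## 4. Conclusion

An ATA divides the weight of each pattern by the margin bound evaluated at that pattern's own margin. Counting the heavy patterns then proves the theorem of Rätsch, Onoda and Müller for all $\phi$, $\theta$ and $T$, with the original constant. Looking only at the heaviest pattern, overall or within each class, gives the hard margin results with an error of order $1/T$.

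## Appendix

### A. Proof of Lemma 4

**Proof:** Let $W_t^\pm$ be the $\mathbf w_t$-weights of the two classes. Put $L_t=\ln(W_t^+/W_t^-)$ and $\lambda=\ln\frac{\delta}{1-\delta}\ge0$.

Before rescaling, round $t$ multiplies each class weight by a number in $[e^{-b_t},1]$. So if $|L_t|\le\lambda$, then $|L_{t+1}|\le\lambda+\Gamma$. If $L_t>\lambda$, then $h_t=+1$ on the training set, and $L_{t+1}=L_t-b_t\in[-\Gamma,L_t]$. The case $L_t<-\lambda$ is symmetric. As $|L_1|\le\ln l$, induction gives $|L_t|\le K$ for all $t$.

Let $m^\pm$ be the largest final weights in the two classes, so that $W_{T+1}^\pm/l\le m^\pm\le W_{T+1}^\pm$. By Eqs. (2) and (5),

$$\frac{|\mathbf b|}2\,|\varrho^+-\varrho^-|=\left|\ln\frac{m^+}{m^-}\right|\le|L_{T+1}|+\ln l\le K+\ln l.$$

The claim follows from $|\mathbf b|\ge\gamma T$. □

## Notes

1. The original algorithm stops before defining $b_t$ if $\epsilon_t=0$ or $\epsilon_t\ge\phi-\Delta$, for a small constant $\Delta$. Every round that it completes is therefore covered.
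2. That lemma is written as an equality of two limits, and its proof addresses the statement $\varrho^+-\varrho^-\to0$. We prove the latter and do not claim that each sequence converges. Taking $\delta\ge\frac12$ loses nothing, since enlarging $\delta$ weakens the assumption.
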